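# Exact Bayesian Structure Learning without a Super-Structure: Large Samples, Minimum Fill-In, and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the large-sample limit, exact Bayesian structure learning asks for a Bayesian network with the fewest parameters that represents a given distribution. The problem is NP-hard even if the distribution is faithful to a network with hidden variables (Chickering, Heckerman, and Meek, JMLR 2004). We study it under a bound on the treewidth of the distribution's Markov network. We allow hidden and selection variables, and we place no restriction on the solution network.

*Results:* Given the independence structure of the distribution as a graph, a globally optimal network can be found in linear time for every fixed treewidth. Neither a super-structure nor a degree bound is needed. As a special case, Minimum Fill-In is fixed-parameter tractable parameterized by treewidth. If the distribution is accessible only through independence queries, then the problem remains polynomial for every fixed treewidth $w$, and $n^{\Theta(w)}$ queries are necessary and sufficient. Without selection variables the query version is fixed-parameter tractable as well.

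*Keywords:* Bayesian structure learning, hidden variables, minimum fill-in, treewidth, fixed-parameter tractability

## 1 Introduction

Exact algorithms for Bayesian structure learning often confine the search to a *super-structure*, an undirected graph that must contain the skeleton of the solution (Perrier, Imoto, & Miyano 2008). Ordyniak and Szeider (2010) proved that this search takes linear time if the super-structure has bounded treewidth and bounded degree. They also proved that it is W[1]-hard for the parameter treewidth alone. Ganian and Korchemna (2021) found further tractable parameters, such as the feedback edge number.

These results concern arbitrary score tables, and they presuppose a sparse super-structure that contains an optimal network. Their motivation, however, is that the models behind real data often have small treewidth. We ask whether small treewidth *of the distribution* already makes exact learning tractable.

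We use the large-sample setting of Chickering, Heckerman, and Meek (2004). There, a consistent score such as BIC selects a network with the fewest parameters among those that represent the distribution $p$. They proved that finding one is NP-hard even if $p$ is faithful to a DAG with hidden variables. We admit selection variables too, so undirected models are included.

Our parameter $w$ is the treewidth of the *Markov network* of $p$, which joins two variables if they are dependent given all the others. This graph cannot simply serve as a super-structure. If a Gaussian distribution is faithful to a long undirected cycle, then no solution lies inside the cycle, and every pair of variables is adjacent in some optimal network.

We prove the following for $n$ variables that are Gaussian or have a bounded number of states.

(1) Given the generating graph, a globally optimal network can be found in time $2^{w^{O(1)}}n$.

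(2) MINIMUM FILL-IN, the problem of making a graph chordal by adding the fewest edges, can be solved in time $2^{O(w^6)}n$ on graphs of treewidth $w$. Every optimal solution has clique number less than $5(w+1)$.

(3) Given only an independence oracle, a globally optimal network can be found in polynomial time for every fixed $w$. The order of the polynomial is independent of $w$ if there are no selection variables, or if the model is undirected.

The bound on $w$ cannot be dropped, by the NP-hardness result above. The case distinction in (3) is also unavoidable:

(4) With selection variables, $n^{\Omega(w)}$ independence queries are necessary.

Result (2) is the core of the paper. MINIMUM FILL-IN is the problem of finding an elimination order with a sparsest Cholesky factor; see Raskutti and Uhler (2018) for its connection to structure learning. It is NP-hard (Yannakakis 1981). It is fixed-parameter tractable in the number of added edges (Kaplan, Shamir, & Tarjan 1999), and in the vertex cover number or the modular width (Fomin et al. 2018). It is polynomial on graphs with few minimal separators (Bouchitté & Todinca 2002). None of these results covers bounded treewidth, and we know of no earlier algorithm that is polynomial for every fixed treewidth. One difficulty is that fill-in and width cannot always be minimized together (Dereniowski & Stański 2019).

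Earlier learning algorithms use treewidth differently. Narasimhan and Bilmes (2004) find some model of small treewidth, which need not be a smallest network. Loh and Bühlmann (2014) use the Markov network as a super-structure for linear models without hidden or selection variables.

Our proofs adapt two known ideas. The first is to split a large bag along a minimum separator (Bellenbaum & Diestel 2002; Korhonen 2021). The second is that some optimal decomposition rarely alternates between the sides of a small separator. This is the Dealternation Lemma of Bojańczyk and Pilipczuk (2022), which builds on the typical sequences of Bodlaender and Kloks (1996). Those arguments control the *maximum* bag size. We need counterparts that preserve a *sum* over all vertices exactly.

## 2 Preliminaries

### 2.1 Graphs and Orders

For a vertex set $C$ of an undirected graph, $N(C)$ is the set of vertices outside $C$ with a neighbor in $C$. For a DAG $D$, $P_D(v)$ is the set of parents of $v$. An *order* is a linear order $\sigma$ of the vertices. The set $W_\sigma(v)$ consists of $v$ and all earlier vertices. A *run* of a set $A$ is a maximal sequence of consecutive vertices that all belong to $A$.

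### 2.2 Tree Decompositions and Parameterized Complexity

A *tree decomposition* $(T,\chi)$ of a graph assigns a *bag* $\chi(t)$ of vertices to each node $t$ of a tree $T$. Every edge must lie in a bag, and the bags containing any one vertex must form a non-empty subtree. The *width* is the largest bag size minus one, and the *treewidth* is the smallest possible width. Every clique lies in a bag. If the treewidth is at most $w$, then for any non-negative vertex weights one can delete at most $w+1$ vertices so that each remaining component has at most half of the total weight (Robertson & Seymour 1986).

A rooted decomposition is *nice* if the root and the leaves have empty bags and every non-leaf node is of one of three kinds. An *introduce node* adds one vertex to the bag of its only child. A *forget node* removes one. A *join node* has two children with the same bag as itself. A nice decomposition of width at most $w$ with $O(wn)$ nodes, if one exists, can be found in time $2^{O(w^3)}n$ (Bodlaender 1996; Kloks 1994).

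We write $\chi^*(t)$ for the union of the bags in the subtree rooted at $t$, and $A_t=\chi^*(t)\setminus\chi(t)$. Then $N(A_t)\subseteq\chi(t)$. A problem is *fixed-parameter tractable* in $w$ if it can be solved in time $f(w)n^{O(1)}$ for a computable $f$. We assume $w\ge1$.

### 2.3 Ancestral Graphs

The definitions and facts in this subsection are from Richardson and Spirtes (2002). An *ancestral graph* $M$ has undirected, directed ($\to$), and bidirected ($\leftrightarrow$) edges, at most one per pair of vertices, such that:

1. there is no directed cycle;
2. no directed path joins the ends of a bidirected edge;
3. no arrowhead points at an end of an undirected edge.

The set $\mathrm{ant}(Z)$ consists of $Z$ and all vertices from which $Z$ can be reached along undirected edges and forward directed edges. A *collider path* is a path on which both edges at each inner vertex have an arrowhead at that vertex; a single edge qualifies. The *augmented graph* $M^a$ is the undirected graph that joins the ends of every collider path.

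A set $Z$ *separates* $X$ from $Y$ in $M$ if it does so in the undirected graph $M[\mathrm{ant}(X\cup Y\cup Z)]^a$. This is m-separation. It coincides with d-separation on DAGs and with ordinary separation on undirected graphs. The graph $M$ is *maximal* if every two non-adjacent vertices are separated by some set.

A distribution is *faithful* to $M$ if its conditional independences are exactly the separations of $M$. Its Markov network is then $M^a$. Every ancestral graph has a faithful Gaussian distribution.

Suppose that some vertices of a DAG are hidden and some are conditioned on (selection variables). Then the separations among the remaining vertices are those of a maximal ancestral graph. This graph has no undirected edges if there are no selection variables.

## 3 Large-Sample Structure Learning

Let $p$ be faithful to a maximal ancestral graph $M$ on a set $V$ of $n$ variables. A DAG $D$ on $V$ can represent $p$ if and only if every separation of $D$ holds in $M$. We then call $D$ an *I-map* of $M$. Its *cost* is $\sum_v \mathrm{pen}(v,P_D(v))$, where the penalty is one of

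$$\mathrm{pen}(v,P)=|P| \qquad\text{or}\qquad \mathrm{pen}(v,P)=(r_v-1)\prod_{u\in P}r_u .$$

The first is the *arc count*, which is the number of Gaussian parameters minus $2n$. The second is the *parameter count* for discrete variables, where $v$ has $r_v$ states, $2\le r_v\le r$, and $r$ is a constant. For the arc count we put $r=r_v=2$.

LARGE-SAMPLE STRUCTURE LEARNING

*Instance:* A maximal ancestral graph $M$ and one of the two penalties.

*Parameter:* The treewidth $w$ of $M^a$.

*Task:* Find an I-map of $M$ of minimum cost.

We use two properties of the penalties. First, define the *weight* of a set by $\omega(P)=\sum_{u\in P}\log_2 r_u$. Then $\mathrm{pen}(v,P)=\varphi_v(\omega(P))$ for a strictly increasing function $\varphi_v$. Second, let $\mathcal Q(D)$ be the family of all sets $\{v\}\cup P$ with $v\in V$ and $P\subseteq P_D(v)$. Then

$$\mathrm{cost}(D)=\sum_{Q\in\mathcal Q(D)}\mu(Q)\quad\text{with }\mu\ge 0. \tag{$*$}$$

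For the arc count, $\mu$ is the indicator of $|Q|=2$. For the parameter count, $\mu(Q)=\prod_{u\in Q}(r_u-1)$. The family $\mathcal Q(D)$ is the characteristic imset of Studený, Hemmecke, and Lindner (2010); Hu and Evans (2020) use its analog for ancestral graphs.

For an order $\sigma$, let $P_\sigma(v)$ be the set of earlier vertices $u$ that are not separated from $v$ by $W_\sigma(v)\setminus\{u,v\}$. Let $D_\sigma$ be the DAG with these parent sets. Since separation satisfies the graphoid axioms, $D_\sigma$ is an I-map, and it is contained in every I-map with topological order $\sigma$ (Pearl 1988). Hence it suffices to find an *optimal order*, one that minimizes the cost of $D_\sigma$.

If $M$ is an undirected graph $G$, then

$$P_\sigma(v)=N(C_\sigma(v)),$$

where $C_\sigma(v)$ is the component containing $v$ of the subgraph induced by $v$ and all later vertices. The skeleton of $D_\sigma$ is then the chordal graph obtained by eliminating the vertices in reverse order, and each $P_\sigma(v)$ is a clique in it. Every inclusion-minimal chordal supergraph of $G$ arises in this way (Rose, Tarjan, & Lueker 1976).

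## 4 An Algorithm for Large-Sample Structure Learning

**Theorem 1.** LARGE-SAMPLE STRUCTURE LEARNING *can be solved in time $2^{O(w^{r+4})}\cdot n$.*

**Corollary 1.** MINIMUM FILL-IN *can be solved in time $2^{O(w^6)}\cdot n$ on graphs of treewidth $w$.*

*Proof.* An undirected graph $G$ is a maximal ancestral graph with $G^a=G$. Apply the theorem with the arc count. □

We first split the problem into an undirected part and a part for which $M^a$ is a valid super-structure. For the undirected part we show that some optimal order has small parent sets and few runs of every set $A_t$. We then find an optimal order by dynamic programming.

### 4.1 Regular Orders

Let $U$ be the set of vertices of $M$ at which no arrowhead points. The graph $M[U]$ is undirected and contains all undirected edges of $M$. A *district* is a component of the graph formed by the bidirected edges on $V\setminus U$.

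For a set $\Delta$ that is connected by bidirected edges, let $\Delta^+$ consist of $\Delta$ and all $u$ with $u\to x$ for some $x\in\Delta$. Any two vertices of $\Delta^+$ are joined by a collider path with inner vertices in $\Delta$. So $\Delta^+$ is a clique of $M[W]^a$ whenever $\Delta^+\subseteq W$.

An order is *regular* if $U$ comes first and $u$ precedes $v$ for every edge $u\to v$. The next lemma is essentially the ordered local Markov property of Richardson (2003).

**Lemma 1** (parent sets). *Let $\sigma$ be regular. For $v\in U$, the set $P_\sigma(v)$ is the same as for the undirected graph $M[U]$. For $v\notin U$ we have $P_\sigma(v)\cup\{v\}=\Delta^+$, where $\Delta$ is the district of $v$ in $M[W_\sigma(v)]$.*

*Proof.* Let $W=W_\sigma(v)$. If $v\in U$, then $\mathrm{ant}(W)$ is a union of components of $M[U]$, which gives the first claim. If $v\notin U$, then $\mathrm{ant}(W)=W$, so $P_\sigma(v)$ is the neighborhood of $v$ in $M[W]^a$. Every edge of $M[W]$ at $v$ has an arrowhead at $v$. Hence the collider paths from $v$ reach exactly $\Delta^+\setminus\{v\}$. □

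**Lemma 2** (regular orders). *Some optimal order is regular.*

*Proof.* Let $\sigma$ be any order. For $x\notin U$ let $e(x)$ be the earliest position in $\sigma$ of a vertex reachable from $x$ by a directed path, including $x$ itself. Let $\tau$ list $U$ in the order $\sigma$, and then $V\setminus U$ by increasing $e$, with ties broken topologically. For $x,y\notin U$, an edge $x\to y$ implies $e(x)\le e(y)$, so $\tau$ is regular. By $(*)$ it suffices to show $\mathcal Q(D_\tau)\subseteq\mathcal Q(D_\sigma)$.

Let $Q\in\mathcal Q(D_\tau)$, and let $v$ be its last vertex in $\tau$. Suppose $v\in U$. Then $Q\subseteq U$, and $v$ is also its last vertex in $\sigma$. Every other $u\in Q$ is joined to $v$ by a path in $M[U]$ whose inner vertices come after $v$ in $\tau$, and hence in $\sigma$. This path lies in $\mathrm{ant}(\{v\})$, so $u\in P_\sigma(v)$.

Suppose $v\notin U$. Then $Q\subseteq\Delta^+$, with $\Delta$ as in Lemma 1 for $\tau$. Let $y$ be the last vertex of $Q$ in $\sigma$. Every $x\in\Delta$ satisfies $e(x)\le e(v)$, and $e(v)$ is at most the position of $y$ in $\sigma$. Thus $\Delta^+\subseteq\mathrm{ant}(W_\sigma(y))$. So $Q$ is a clique of $M[\mathrm{ant}(W_\sigma(y))]^a$, and $Q\setminus\{y\}\subseteq P_\sigma(y)$. □

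### 4.2 Optimal Orders Have Small Parent Sets

In Lemmas 3–6, $G$ is an undirected graph of treewidth at most $w$, and orders and costs refer to $G$. We put

$$k=\lceil 5(w+1)\log_2 r\rceil .$$

**Lemma 3** (small cliques). *If $\sigma$ is optimal, then every clique of the skeleton of $D_\sigma$ has fewer than $k$ vertices. In particular, $|P_\sigma(v)|\le k$ for all $v$.*

*Proof.* Let $K$ be a clique of the skeleton $G'$ with $|K|\ge2$. We first move $K$ to the front. Since $G'$ is chordal, it has an order $\sigma'$ that starts with $K$ and in which the earlier neighbors of each vertex form a clique. Orient $G'$ along $\sigma'$ to obtain $D'$. Both $\mathcal Q(D')$ and $\mathcal Q(D_\sigma)$ consist of the non-empty cliques of $G'$, so the two DAGs have equal cost. Elimination in the reverse of $\sigma'$ adds no edge to $G'$, so $D_{\sigma'}\subseteq D'$, and optimality gives equality. We may therefore assume that $\sigma$ starts with $K$.

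Call a set $X$ *balanced* if $\omega(K\cap R)\le\omega(K)/2$ for every component $R$ of $G-X$. Choose a balanced $X$ of minimum weight. Then $\omega(X)\le(w+1)\log_2r$. Let $\tau$ be obtained from $\sigma$ by moving $X$ to the front.

*Vertices outside $K\cup X$ pay no more in $\tau$ than in $\sigma$.* Let $v$ be such a vertex, let $C=C_\sigma(v)$, and let $R$ be the component of $G-X$ containing $v$. Note that $C\cap K=\emptyset$. Put

$$X'=(X\setminus C)\cup(N(C)\setminus R).$$

This set contains $N(R\cup C)$ and is disjoint from $R\cup C$. So each component of $G-X'$ either lies in $R\cup C$, or avoids $X$ and lies in a component of $G-X$. Hence $X'$ is balanced. The inequality $\omega(X)\le\omega(X')$ now reads

$$\omega(X\cap C)\le\omega\big(N(C)\setminus(R\cup X)\big).$$

The set $C_\tau(v)$ is a component of $G[C\setminus X]$ and lies in $R$. Its neighbors therefore lie in $X\cap C$ or in $N(C)\cap(R\cup X)$. It follows that $\omega(P_\tau(v))\le\omega(N(C))$, as claimed.

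*Vertices in $K\cup X$.* Since $\sigma$ is optimal, these vertices together pay at least as much in $\tau$ as in $\sigma$. In $\sigma$ they pay at least the cost of a complete DAG on $K$. Let $K_1,K_2,\dots$ be the intersections of $K$ with the components of $G-X$. In $\tau$, a vertex of $X$ has its parents in $X$, and a vertex of $K_i$ has its parents in $X\cup K_i$.

For the arc count, put $\kappa=|K|$ and $x=|X|\le w+1$. Then

$$\binom{\kappa}{2}\le\binom x2+x\kappa+\sum_i\binom{|K_i|}{2}\le\frac{x^2}{2}+x\kappa+\frac\kappa2\Big(\frac\kappa2-1\Big).$$

Thus $\kappa^2/4\le x\kappa+x^2/2$, which forces $\kappa<5(w+1)$.

For the parameter count, put $\rho(Y)=2^{\omega(Y)}$. A complete DAG on $Y$ costs $\rho(Y)-1$. The function $(2^z-1)/z$ is increasing, so $\sum_i(\rho(K_i)-1)\le2(\sqrt{\rho(K)}-1)$. Hence

$$\rho(K)\le\rho(X)+\rho(X)\sum_i(\rho(K_i)-1)<2\rho(X)\sqrt{\rho(K)} .$$

Thus $|K|\le\omega(K)<2\omega(X)+2\le k$. □

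For the arc count, Lemma 3 is the second statement of result (2).

### 4.3 Some Optimal Order Has Few Runs

An *elimination tree* of a connected set $C$ consists of a root $v\in C$ and, below it, an elimination tree of each component of $G[C\setminus\{v\}]$. The root pays $\mathrm{pen}(v,N(C))$, where the neighborhood is taken in $G$. The cost of the tree is the sum of these payments over all its subtrees. An *elimination forest* $F$ has one such tree for each component of $G$. We write $F(v)$ for the set of descendants of $v$, including $v$.

Every order defines an elimination forest of the same cost: take the first vertex of each set as its root. Conversely, $N(F(v))$ consists of ancestors of $v$. So any order $\sigma$ that lists ancestors before descendants has $C_\sigma(v)=F(v)$, and has the same cost as $F$.

Identify the vertices with the numbers $1,2,\dots$ in an arbitrary way. The *canonical forest* chooses, for each set $C$ that arises, the *smallest* vertex that is the root of a minimum-cost elimination tree of $C$. All its subtrees have minimum cost, so Lemma 3 gives $|N(F(v))|\le k$. Sets of at most $k$ vertices have at most

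$$\lambda=(k+1)^{r-1}$$

different weights.

An *interval* is a set of consecutively numbered vertices. A vertex $v$ is a *switch* for a set $A$ if it has a child $c$ such that exactly one of $v,c$ lies in $A$.

**Lemma 4** (few switches). *Let $A$ be an interval with $|N(A)|=s$. The canonical forest has at most $s(s+2)(20\lambda+1)$ switches for $A$.*

*Proof.* Let $S=N(A)$, and let $B$ be the set of vertices outside $A\cup S$. A connected set that avoids $S$ lies within $A$ or within $B$.

*Step 1: reduction to chains.* Call $v$ *marked* if $F(v)$ meets $S$. An unmarked vertex is not a switch. Call a marked vertex $v$ *plain* if $v\notin S$, it has exactly one marked child $c$, and $N(F(v))\cap S=N(F(c))\cap S$.

We count the marked vertices that are not plain. There are $s$ of them in $S$. The forest of marked vertices has all its leaves in $S$, so at most $s$ vertices have two or more marked children. Each remaining one has a single marked child $c$, and $N(F(c))\cap S\subsetneq N(F(v))\cap S$. So some $z\in S$ has a neighbor in $F(v)$ but none in $F(c)$. For each $z$ this happens at most once on the path from a given marked leaf to its root. In total, at most $s(s+2)$ marked vertices are not plain.

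The plain vertices form disjoint maximal upward paths, which we call *chains*. Each chain starts directly above a marked vertex that is not plain. So there are at most $s(s+2)$ chains, and it suffices to show that each contains at most $20\lambda$ switches.

Let $v_1,\dots,v_m$ be a chain, listed upwards, and let $v_0$ be the marked child of $v_1$. Put $C_h=F(v_h)$ and $\Gamma_h=C_h\setminus C_{h-1}$. The set $\Gamma_h$ consists of $v_h$ and the subtrees of its unmarked children. It is connected and avoids $S$. We call $h$ an *$A$-step* if $\Gamma_h\subseteq A$ and a *$B$-step* if $\Gamma_h\subseteq B$.

A *phase* is a maximal sequence of consecutive steps of the same kind. The vertex $v_h$ can be a switch only if $h$ begins a phase, so we bound the number of phases. Put

$$a_h=\omega(N(C_h)\cap A),\qquad b_h=\omega(N(C_h)\cap B),\qquad \gamma=\omega(N(C_h)\cap S).$$

The number $\gamma$ does not depend on $h$. The value of $a$ changes only at $A$-steps, and that of $b$ only at $B$-steps. The vertex $v_h$ pays $\varphi_{v_h}(a_h+b_h+\gamma)$.

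*Step 2: rearranging a chain.* Let $0\le i\le j\le m$ and $p,q\in[i,j]$. Let $C'$ be the union of $C_i$, the sets $\Gamma_h$ for $A$-steps $h\in(i,p]$, and the sets $\Gamma_h$ for $B$-steps $h\in(i,q]$.

The set $C'$ agrees with $C_p$ on $A\cup S$, so $N(C')\cap A=N(C_p)\cap A$. Likewise $N(C')\cap B=N(C_q)\cap B$. Since $C_i\subseteq C'\subseteq C_j$ and the three sets agree on $S$, we also have $N(C')\cap S=N(C_i)\cap S$. Hence

$$\omega(N(C'))=a_p+b_q+\gamma .$$

Let $h\le j$ be the first $A$-step after $p$. Then $N(C')\cap A=N(C_{h-1})\cap A$, so $v_h$ is the only vertex of $\Gamma_h$ with a neighbor in $C'$. We can therefore place $v_h$, with its unmarked subtrees, on top of an elimination tree of $C'$. This gives an elimination tree of $C'\cup\Gamma_h$. The same holds for the next $B$-step.

Consequently, *every* interleaving of the $A$-steps in $(i,j]$ with the $B$-steps in $(i,j]$, each kind kept in its own order, yields an elimination tree of $C_j$. Only the payments of $v_{i+1},\dots,v_j$ can change, and they are determined by the displayed formula.

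*Step 3: calm segments.* Call $[i,j]$ *calm* if $a$ attains its minimum $a^*$ over $[i,j]$ at one end, and $b$ attains its minimum $b^*$ over $[i,j]$ at the other end. We claim that the steps in $(i,j]$ then form at most five phases.

If $a_i=a^*$ and $b_j=b^*$, perform all $B$-steps first. In the other case, perform all $A$-steps first. Either way, an $A$-step $h$ now pays $\varphi_{v_h}(a_h+b^*+\gamma)$, and a $B$-step $h$ pays $\varphi_{v_h}(a^*+b_h+\gamma)$. No payment has increased. The original tree has minimum cost, so no payment has decreased either. The functions $\varphi_v$ are strictly increasing, and therefore

$$b_h=b^*\text{ for all $A$-steps }h\in(i,j],\qquad a_h=a^*\text{ for all $B$-steps }h\in(i,j].$$

In particular, $(a,b)=(a^*,b^*)$ at every boundary between two phases within $(i,j]$.

Suppose there are at least six phases. Then five consecutive ones have the kinds $B,A,B,A,B$. Call the middle three $\alpha,\beta,\alpha'$, listed upwards, and let $x,y,x'$ be their topmost chain vertices. Each of the three starts and ends at $(a^*,b^*)$. So exchanging two adjacent ones changes no payment.

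Exchanging $\alpha$ and $\beta$ gives a minimum-cost tree of $F(y)$ with root $x$. By the canonical choice, $y<x$. Exchanging $\beta$ and $\alpha'$ instead gives a minimum-cost tree of $F(x')$ with root $y$, so $x'<y$. Thus $x'<y<x$ with $x,x'\in A$ and $y\notin A$. This is impossible for an interval, and the claim follows.

*Step 4: covering the chain.* Let $j_0$ minimize $a$ over $[0,m]$. For $\ell\ge1$, let $j_\ell$ be the last minimizer over $[j_{\ell-1},m]$ of $b$ if $\ell$ is odd, and of $a$ if $\ell$ is even. Every segment $[j_{\ell-1},j_\ell]$ is calm.

Suppose $\ell$ is odd and $j_\ell<m$. Step $j_\ell+1$ increases $b$, so it leaves $a$ unchanged. Hence $j_\ell$ is not the last minimizer of $a$ over $[j_\ell,m]$. This gives $j_{\ell+2}\ge j_{\ell+1}>j_\ell$, and so $b_{j_{\ell+2}}>b_{j_\ell}$. Since $b$ takes at most $\lambda$ values, at most $2\lambda$ calm segments cover $[j_0,m]$.

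The mirror argument covers $[0,j_0]$. By Step 3, the chain has at most $5\cdot4\lambda$ phases. □

We put $L=(w+1)(w+3)(20\lambda+1)+1=O(w^{r+1})$.

**Lemma 5** (few runs). *For every numbering of the vertices there is an optimal order in which every interval $A$ with $|N(A)|\le w+1$ has at most $L$ runs.*

*Proof.* Repeatedly remove the smallest childless vertex from the canonical forest. The reverse of this removal sequence lists ancestors first, so it is an optimal order. We count the runs in the removal sequence.

Consider the gap between two consecutive runs of $A$. Let $x$ be the last vertex before the gap, $y$ the first vertex in it, and $x'$ the first vertex after it. Since $A$ is an interval, $y<x$ or $y>x'$.

If $y<x$, then $y$ still had a child when $x$ was chosen. That child was $x$, so $y$ is a switch. If $y>x'$, then $x'$ still had a child when $y$ was chosen. That child lies in the gap, so $x'$ is a switch. Different gaps yield different switches, and Lemma 4 gives the bound. □

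### 4.4 Dynamic Programming

**Lemma 6** (undirected graphs). *An optimal order of $G$ can be found in time $2^{O(w^{r+4})}\cdot|V(G)|$.*

*Proof.* Compute a nice tree decomposition of width at most $w$, and number the vertices by a post-order traversal of their forget nodes. Every set $A_t$ is then an interval. By Lemma 5, some optimal order $\sigma^*$ has at most $L$ runs of every $A_t$.

*Summaries.* A *snapshot* is a graph in which each vertex has a weight and is colored *early* or *late*. For a set $S$ of vertices of a snapshot $Y$, the *summary* $[Y]_S$ is built as follows.

1. Keep $S$ and all early vertices.
2. Join a late vertex $z\in S$ to another kept vertex $y$ if $Y$ has a path from $z$ to $y$ whose inner vertices are late and outside $S$. Include no other edges.
3. Delete the isolated vertices outside $S$, and treat the other vertices outside $S$ as unnamed.

We write $X\oplus Y$ for the union of two snapshots that agree on the colors of their common vertices. Unnamed vertices are never shared. If $S$ is the set of common vertices and $S'\subseteq V(X)$, then

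$$[X\oplus Y]_{S'}=\big[X\oplus[Y]_S\big]_{S'}. \tag{$**$}$$

To see this, take a path that witnesses an edge on the left and split it at its vertices in $S$. Each piece in $Y$ starts at a late vertex of $S$, so it is an edge of $[Y]_S$. Conversely, each edge of $[Y]_S$ expands to a path whose inner vertices are late and outside $X$.

For a late vertex $v$, the summary $[Y]_{\{v\}}$ is a star. Its leaves are the neighbors of the late component containing $v$. The *charge* of $v$ in $Y$ is $\varphi_v$ applied to their total weight. If $Y=G$ and the late vertices are $v$ and those after it in $\sigma$, the charge is $\mathrm{pen}(v,P_\sigma(v))$.

*Partial solutions and records.* A *partial solution* at a node $t$ consists of:

1. an order of $\chi^*(t)$, divided into consecutive *blocks*, each of which is a single vertex of $\chi(t)$ or a non-empty subset of $A_t$ (an *inner block*);
2. for each inner block $\beta$, an *environment* $O_\beta$. This is a summary over $\chi(t)$ in which a vertex of $\chi(t)$ is late exactly if it comes after $\beta$.

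The environment is a guess about the rest of the graph. A vertex $v\in\beta$ is charged in $G[\chi^*(t)]\oplus O_\beta$, where the late vertices of $\chi^*(t)$ are $v$ and those after it. The *value* of the partial solution is the total charge of $A_t$.

A *cut* is a position between two blocks or at either end. For a cut $c$, color the vertices after $c$ late and put $I_c=[G[\chi^*(t)]]_{\chi(t)}$. The *record* of a partial solution is its sequence of blocks, with each inner block replaced by its environment, together with all summaries $I_c$.

*Transitions.* A leaf has only the empty partial solution. For the other nodes we use the rules below. Primes and superscripts refer to children, and bags are colored according to the block or cut in question. A cut of the new sequence induces a cut for each child, which we also call $c$.

- *Introduce $v$, with child $t'$.* Insert $v$ at a cut. Choose environments with $O'_\beta=[G[\chi(t)]\oplus O_\beta]_{\chi(t')}$. Then $I_c=[G[\chi(t)]\oplus I'_c]_{\chi(t)}$, and the value is unchanged.
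- *Forget $v$, with child $t'$.* Make $\{v\}$ an inner block with any environment. For the old inner blocks choose environments with $O'_\beta=[G[\chi(t')]\oplus O_\beta]_{\chi(t')}$. Then $I_c=[I'_c]_{\chi(t)}$. The value grows by the charge of $v$ in $I'_d\oplus O_{\{v\}}$, where $d$ is the cut just before $v$.
- *Join.* Take two partial solutions that order $\chi(t)$ in the same way, and interleave their blocks, identifying the vertices of $\chi(t)$. For an inner block $\beta$ of the first child that falls at the cut $d$ of the second, choose an environment with $O^1_\beta=[I^2_d\oplus O_\beta]_{\chi(t)}$. Treat the second child symmetrically. Then $I_c=[I^1_c\oplus I^2_c]_{\chi(t)}$, and the values add.

After each transition, adjacent inner blocks with equal environments may be merged, which does not change the value.

The stated formulas for $I_c$ follow from $(**)$. So do the statements about values: the condition on $O_\beta$ ensures that every vertex of an old inner block keeps its charge. Thus the possible transitions, the new record, and the increase in value depend only on the old records. It suffices to keep one partial solution of least value for each record, stored by pointers to the children.

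We call a summary *small* if it has at most $k(w+1)$ unnamed vertices. We choose only small environments. We discard a partial solution if, after merging, it has more than $L$ inner blocks or a summary that is not small.

*Correctness.* At the root all environments are empty, so the value of a partial solution is the true cost of its order. It remains to show that the transitions can produce $\sigma^*$.

At a node $t$, restrict $\sigma^*$ to $\chi^*(t)$, and take as inner blocks the runs of $A_t$ in the full order $\sigma^*$. Give each run the environment $[G-A_t]_{\chi(t)}$, where the vertices after the run are late. This environment is the same at all positions of the run, because only vertices of $A_t$ change color there. A vertex outside $A_t$ never falls inside a run of $A_t$. By $(**)$, these partial solutions therefore arise from one another by the transitions and merges above.

They have at most $L$ inner blocks. Each unnamed vertex in one of their summaries is a neighbor of a late component of $G$ that meets $\chi(t)$, where the late vertices form a suffix of $\sigma^*$. There are at most $w+1$ such components. Each equals $C_{\sigma^*}(v)$ for its first vertex $v$, and has at most $k$ neighbors by Lemma 3. So all their summaries are small.

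*Running time.* A small summary is described by $O(kw^2)=O(w^3)$ bits, and a record by $O(Lw^3)=O(w^{r+4})$ bits. Hence all transitions at a node can be enumerated in time $2^{O(w^{r+4})}$. □

*Proof of Theorem 1.* By Lemma 2 we may restrict the search to regular orders. By Lemma 1, the cost of a regular order is the sum of two independent terms. The first is the cost of an order of the undirected graph $M[U]$. This is a subgraph of $M^a$, so Lemma 6 applies.

The second term is a sum over the districts of $M$, and each summand depends only on the order within its district. We must minimize it subject to $u$ preceding $v$ for every edge $u\to v$. The graph $M^a$ is the union of $M[U]$ and the cliques $\Delta^+$ of the districts, so it can be built in time $w^{O(1)}n$. Take a tree decomposition of $M^a-U$ of width at most $w$. Assign each district, and each directed edge outside $U$, to a bag containing it.

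Two linear orders that agree on their common elements have a common extension. By induction over the tree, orders of the bags that agree across all tree edges therefore extend to an order of $V\setminus U$. So we can minimize the second term by dynamic programming with one table entry per order of a bag. This is a simple variant of the algorithm of Ordyniak and Szeider (2010), and it takes time $2^{O(w\log(w+1))}n$ given the decomposition.

Finally, we obtain the parent sets outside $U$ from Lemma 1, and those in $U$ by eliminating the vertices in reverse order. By Lemma 3 this takes time $w^{O(1)}n$. □

## 5 Learning from Independence Queries

We now assume that $M$ is unknown. We are given a bound $w$ on the treewidth of $M^a$ and an *independence oracle*, which tells us whether two variables are independent given a set $Z$.

**Theorem 2.** *With an independence oracle, an optimal network can be found with $n^{O(w)}$ queries and in time $n^{O(w)}+2^{O(w^{r+4})}n$. If $M$ is known to have no undirected edges, or known to have only undirected edges, then time $2^{O(w^{r+4})}n^{O(1)}$ suffices.*

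We use the following result on the orientation phase of the FCI algorithm (Zhang 2008). Given the adjacencies of a maximal ancestral graph and one separating set for each non-adjacent pair, one can compute in polynomial time a maximal ancestral graph with the same separations.

**Lemma 7** (separating sets). *If $u$ and $v$ are non-adjacent in $M$ and not both in $U$, then a clique of $M^a$ with at most $w$ vertices separates them.*

*Proof.* We may assume that $v\notin U$ and that there is no directed path from $v$ to $u$. Then some regular order $\sigma$ has $W_\sigma(v)=U\cup\mathrm{ant}(\{u,v\})$.

Suppose $u\in P_\sigma(v)$. Then a collider path in $M[W_\sigma(v)]$ joins $u$ and $v$. Its inner vertices are outside $U$, so they lie in $\mathrm{ant}(\{u,v\})$. No set can then separate $u$ and $v$, which contradicts maximality.

So $u\notin P_\sigma(v)$, and $P_\sigma(v)$ separates $u$ from $v$ in the I-map $D_\sigma$, hence in $M$. By Lemma 1, $P_\sigma(v)\cup\{v\}$ is a clique of $M^a$. □

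*Proof of Theorem 2.* We obtain $M^a$ with one query per pair. If $M$ is undirected, then $M=M^a$, and Theorem 1 applies.

If $M$ has no undirected edges, then the empty set separates any two vertices of $U$. By Lemma 7, we find all adjacencies and separating sets by trying the $O(2^wn)$ cliques of $M^a$. We then apply Zhang's result and Theorem 1.

In the general case, let $M'$ be obtained from $M$ by adding an undirected edge between any two non-adjacent vertices of $U$ that cannot be separated in $M[U]$ by at most $k$ vertices. This leaves all sets $\mathrm{ant}(\cdot)$ unchanged. If $|Z|\le k$, then a new edge with both ends outside $Z$ can be replaced by a path in $M[U]-Z$. So $M$ and $M'$ agree on all queries with $|Z|\le k$.

By construction and Lemma 7, every non-adjacent pair of $M'$ has a separating set of size at most $k$. Thus $M'$ is maximal, and $n^{O(k)}$ queries yield a graph with the same separations as $M'$. Since $k\ge w+1$, the ends of each new edge share a bag in every tree decomposition of $M^a$ of width at most $w$. So $(M')^a$ has treewidth at most $w$, and Theorem 1 gives an optimal I-map of $M'$. It is also an I-map of $M$.

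To see that it is optimal for $M$, take an optimal regular order $\sigma$ of $M$. Its restriction to $U$ is optimal for $M[U]$. Let $xy$ be a new edge, with $x$ before $y$. Then $x\in P_\sigma(y)$, since otherwise $P_\sigma(y)$ would separate them in $M[U]$, and $|P_\sigma(y)|\le k$ by Lemma 3. So $M[U]$ already joins $x$ and $y$ by a path whose inner vertices come after both. The new edges therefore change no parent set, and $D_\sigma$ is an I-map of $M'$. □

## 6 Hardness Results

Without a bound on the treewidth, our problem is NP-hard for undirected graphs with the arc count (Yannakakis 1981). It is also NP-hard for graphs without undirected edges with the parameter count (Chickering, Heckerman, & Meek 2004). We now show that the number of queries in Theorem 2 is optimal up to the constant in the exponent. The proof needs no complexity-theoretic assumption.

**Theorem 3.** *Let $w$ be even and $n\ge2w$. Every deterministic algorithm that finds a network with the fewest arcs from an independence oracle needs at least $\binom{n-w}{w/2}-1$ queries on some instance where $M^a$ has treewidth at most $w$.*

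*Proof.* Let $h=w/2$. Take disjoint sets $X$ and $Y$ of size $h$, and let $J$ be the set of the other $n-w$ vertices. For each $R\subseteq J$ of size $h$, define $M_R$ as follows.

1. Each of $X$ and $Y$ is an undirected clique.
2. Every vertex of $X\cup Y$ has an undirected edge to every vertex of $R$.
3. Every vertex of $X\cup Y$ has a directed edge to every vertex of $J\setminus R$.

Two vertices of $J$ are separated by $Z$ exactly if $Z\supseteq X\cup Y$. Vertices $x\in X$ and $y\in Y$ are separated by $Z$ exactly if $Z\cap J=R$. All other pairs are adjacent. So $M_R$ is a maximal ancestral graph. The set $X\cup Y$ is a vertex cover of $M_R^a$, so this graph has treewidth at most $w$.

Every I-map of $M_R$ contains all adjacencies of $M_R$. The order $R,X,Y,J\setminus R$ adds only the $\binom h2<h^2$ pairs within $R$. Hence an optimal network leaves some $x\in X$ and $y\in Y$ non-adjacent. It then separates them by some set $Z$, and necessarily $Z\cap J=R$. So no network is optimal for two different sets $R$.

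An adversary answers "dependent" to every query about a pair $x\in X$, $y\in Y$. Each such answer excludes at most one set $R$, and the answers to all other queries do not depend on $R$. After fewer than $\binom{|J|}{h}-1$ queries, two candidates remain, and the output is wrong for one of them. □

## 7 Conclusion

For distributions that are faithful to a network with hidden and selection variables, small treewidth of the Markov network makes exact large-sample learning tractable. Outside the undirected part of the model, the Markov network is a valid super-structure, and its degree does not matter. Inside that part, optimal networks may have to leave it, but one of them follows any given tree decomposition closely enough for dynamic programming.

The results are theoretical, and the dependence on $w$ is far from practical. It is open whether MINIMUM FILL-IN can be solved in time $2^{O(w)}n^{O(1)}$. Our proofs also use faithfulness and a bounded number of states. We do not know whether a globally optimal network can be found in polynomial time for every positive distribution whose Markov network has bounded treewidth.

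## References

Bellenbaum, P., and Diestel, R. 2002. Two short proofs concerning tree-decompositions. *Combin. Probab. Comput.* 11.

Bodlaender, H. L. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.* 25.

Bodlaender, H. L., and Kloks, T. 1996. Efficient and constructive algorithms for the pathwidth and treewidth of graphs. *J. Algorithms* 21.

Bojańczyk, M., and Pilipczuk, M. 2022. Optimizing tree decompositions in MSO. *Log. Methods Comput. Sci.* 18.

Bouchitté, V., and Todinca, I. 2002. Listing all potential maximal cliques of a graph. *Theoret. Comput. Sci.* 276.

Chickering, D. M.; Heckerman, D.; and Meek, C. 2004. Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.* 5.

Dereniowski, D., and Stański, A. 2019. On tradeoffs between width- and fill-like graph parameters. *Theory Comput. Syst.* 63.

Fomin, F. V.; Liedloff, M.; Montealegre, P.; and Todinca, I. 2018. Algorithms parameterized by vertex cover and modular width, through potential maximal cliques. *Algorithmica* 80.

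Ganian, R., and Korchemna, V. 2021. The complexity of Bayesian network learning: Revisiting the superstructure. In *NeurIPS*. arXiv:2602.10253.

Hu, Z., and Evans, R. 2020. Faster algorithms for Markov equivalence. In *UAI*.

Kaplan, H.; Shamir, R.; and Tarjan, R. E. 1999. Tractability of parameterized completion problems on chordal, strongly chordal, and proper interval graphs. *SIAM J. Comput.* 28.

Kloks, T. 1994. *Treewidth: Computations and Approximations*. Springer.

Korhonen, T. 2021. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*.

Loh, P.-L., and Bühlmann, P. 2014. High-dimensional learning of linear causal networks via inverse covariance estimation. *J. Mach. Learn. Res.* 15.

Narasimhan, M., and Bilmes, J. 2004. PAC-learning bounded tree-width graphical models. In *UAI*.

Ordyniak, S., and Szeider, S. 2010. Algorithms and complexity results for exact Bayesian structure learning. In *UAI*. arXiv:1203.3501.

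Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Perrier, E.; Imoto, S.; and Miyano, S. 2008. Finding optimal Bayesian network given a super-structure. *J. Mach. Learn. Res.* 9.

Raskutti, G., and Uhler, C. 2018. Learning directed acyclic graph models based on sparsest permutations. *Stat* 7.

Richardson, T. 2003. Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.

Richardson, T., and Spirtes, P. 2002. Ancestral graph Markov models. *Ann. Statist.* 30.

Robertson, N., and Seymour, P. D. 1986. Graph minors II: Algorithmic aspects of tree-width. *J. Algorithms* 7.

Rose, D. J.; Tarjan, R. E.; and Lueker, G. S. 1976. Algorithmic aspects of vertex elimination on graphs. *SIAM J. Comput.* 5.

Studený, M.; Hemmecke, R.; and Lindner, S. 2010. Characteristic imset: A simple algebraic representative of a Bayesian network structure. In *PGM*.

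Yannakakis, M. 1981. Computing the minimum fill-in is NP-complete. *SIAM J. Algebraic Discrete Methods* 2.

Zhang, J. 2008. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* 172.
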